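# Last-Layer Momentum Can Be Worse Than No Momentum: Lower Bounds for SCALE

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCALE optimizer normalizes gradients column by column and keeps a momentum buffer in the last layer only. One would expect it to perform at least as well as the worse of two uniform alternatives: momentum in no layer, and momentum in every layer. We show that it can lose to both by an unbounded factor. Our results concern two scalar layers, constant step sizes, fixed momentum parameters, and the time-averaged excess loss capped at one.

(1) For every batch size and any two distinct momentum parameters, we construct a smooth convex problem with arbitrarily small noise on which the loss diverges whenever $\eta\to0$ and $\eta T\to\infty$. Every common momentum parameter nearly minimizes the same problem.

(2) We study a width-one linear network with smooth, skewed gradient noise, such as well-specified logistic regression. We use step sizes $a_l/\sqrt T$ and let $T\to\infty$ before the batch size $B$. The excess loss is $O(B^{-2})$ for every common momentum parameter, including zero, but at least $B^{-1-o(1)}$ for SCALE. For $B^{-1+\delta}\le a_1a_2\le B^{-\delta}$, we determine its leading term exactly.

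## 1 Introduction

Momentum buffers account for much of the memory used in pretraining. Glentis, Li, Han and Hong (2025) proposed SCALE, which removes the buffer from every layer except the last and normalizes each column of each update. They report perplexities comparable to Adam's at a much lower memory cost.

Their analysis treats momentum one layer at a time. Each layer contributes its own noise term to a convergence bound, and that term decreases with the layer's momentum parameter. This suggests giving the buffer to the noisiest layer. It also suggests that, for small steps, an extra buffer can only help. We test the second suggestion.

> **Is momentum in the last layer always at least as good as momentum in no layer?**

The answer is no. A normalized layer is at rest when the *median* of its averaged gradient vanishes. Under skewed noise this median depends on the momentum parameter. Layers with different parameters then aim at slightly different outputs, and each keeps undoing the work of the other.

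**Contributions.** We quantify what this conflict costs in loss, for two scalar layers and constant step sizes.

*(i)* On a smooth convex problem it can make the loss diverge, although every uniform choice succeeds (Theorem 2.1).

*(ii)* On a two-layer linear network it occurs for every loss satisfying Assumption 3.1. With the step sizes of Glentis et al. and a long horizon, it raises the excess loss from $O(B^{-2})$ to at least $B^{-1-o(1)}$ (Theorems 3.2 and 3.3). The order $B^{-1}$ is what one gets by fitting a single batch.

| Momentum in | Convex example | Network, $\eta_l=a_l/\sqrt T$ |
|---|---|---|
| no layer | arbitrarily small | $O(B^{-2})$ |
| both layers | arbitrarily small | $O(B^{-2})$ |
| last layer only | loss diverges | at least $B^{-1-o(1)}$ |

*Table 1. Excess loss as $T\to\infty$, in the sense of the theorems below.*

### 1.1 Related Works

**Normalized momentum and its bias.** Cutkosky and Mehta (2020) and Riabinin et al. (2025) prove convergence when the momentum parameter tends to one. Karimireddy et al. (2019) show that signSGD can fail under asymmetric noise. Chen et al. (2020) explain such failures through the gap between mean and median, an idea we use throughout.

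The closest recent result is by Do, Dereich and Jentzen (2026). They show that Muon with fixed momentum misses the minimizer of a quadratic under skewed data, with an error that vanishes for large batches. Parshakova et al. (2026) and Huang, Pu and Johansson (2026) give other counterexamples for Muon, and Kar (2026) studies the bias of adaptive methods on rare tokens. These works concern one update rule applied to all parameters. In our examples each rule is accurate by itself, and the damage comes from combining two of them. We know of no earlier separation of this kind.

**Balance between layers and noise floors.** Gradient flow conserves the balance between adjacent layers (Du, Hu and Lee, 2018), and practical optimizers break such laws (Kunin et al., 2021). Singh, Mishra and Raut (2026) compute the stationary error of signSGD under symmetric noise. Our network result involves both effects: the imbalance grows and thereby raises the stationary error. The proof uses the perturbed test function method (Kushner and Yin, 2003), carried to arbitrary order.

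## 2 Methodology

Let $F(\theta)$ be an expected loss with two scalar layers, $\theta=(\theta_1,\theta_2)$. Each layer has one column, so column normalization is the sign function. Let $g_l^t$ be the gradient for layer $l$, averaged over $B$ fresh i.i.d. samples. The layer-wise method of Glentis et al. is
$$
m_l^t=\beta_lm_l^{t-1}+(1-\beta_l)g_l^t,\qquad s_l^t=\operatorname{sign}(m_l^t),\qquad \theta_l^{t+1}=\theta_l^t-\eta_ls_l^t, \tag{1}
$$
with $m_l^{-1}=0$ and $\beta_l\in[0,1)$. SCALE is the case $\beta_1=0<\beta_2$. We say that the momentum is *common* if $\beta_1=\beta_2$. Our performance measure is
$$
R_T=\frac1T\sum_{t<T}\mathbb E\min\{1,\ F(\theta^t)-\inf F\}.
$$

### 2.1 Momentum moves the median

An exponential average of i.i.d. noise multiplies the variance by $(1-\beta)/(1+\beta)$ and the third cumulant by $(1-\beta)^3/(1-\beta^3)$. For nearly Gaussian noise, the offset of the median is proportional to the third cumulant divided by the variance. Momentum therefore multiplies this offset by
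$$
\Lambda_\beta=\frac{1-\beta^2}{1+\beta+\beta^2},
$$
which is strictly decreasing in $\beta$.

### 2.2 Unequal momentum can diverge on a convex problem

**Theorem 2.1.** *Let $B\ge1$, $\beta_1\ne\beta_2$ and $0<\tau\le1/2$. There is a smooth, Lipschitz, strictly convex $F$ with minimum $0$, and an unbiased gradient oracle with variance at most $\tau$ per layer, with the following property. From any initial point, and for any step sizes $\eta_1=\eta_2=\eta(T)$ with $\eta\to0$ and $\eta T\to\infty$:*

*(a) With parameters $(\beta_1,\beta_2)$, we have $R_T\to1$. Moreover, for some $c>0$, $F(\theta^T)\ge c\eta T$ with probability tending to one.*

*(b) With any common parameter $\beta\in[0,1)$, we have $\limsup_TR_T\le\tau$.*

The proof is in Appendix A.

**Remark 2.2.** Rescaling $\theta_2$ together with its step size leaves the run unchanged and multiplies its gradient variance by any desired factor. The example therefore also applies when the last layer is by far the noisiest.

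It satisfies the hypotheses of Theorem 3.1 of Glentis et al., yet in case (a) the average gradient norm does not tend to zero. The noise term in that theorem cannot carry the stated factor $T^{-1/4}$, which enters in the last line of its proof.

## 3 SCALE on a Two-Layer Network

The example above is built around a nearly flat direction. Networks have exactly flat directions, given by rescaling adjacent layers, so no such construction is needed for them. Consider
$$
F(\theta)=f(\theta_1\theta_2),\qquad f(z)=\mathbb E\,\ell(z;\xi).
$$
We start from any positive weights. Following Glentis et al., we take $\eta_l=a_l/\sqrt T$, and we put $\lambda=a_1a_2=\eta_1\eta_2T$.

**Assumption 3.1.**

1. The first three $z$-derivatives of $\ell$ are uniformly bounded. The function $f$ is convex, with minimizer $z^*>0$ and $f''(z^*)>0$.
2. The variable $\ell'(z^*;\xi)$ has variance $\sigma^2>0$ and third moment $\gamma\sigma^3\neq0$.
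3. For some $M,a>0$ and all $z$ near $z^*$, we have $|\mathbb Ee^{iu\ell'(z;\xi)}|\le M|u|^{-a}$ for all $u\ne0$.

**Cross-entropy satisfies the assumption.** Let $X$ be uniform on $[-1,1]$. Let $Y\in\{0,1\}$ have conditional mean $p=(1+e^{-z^*X})^{-1}$, and let $\ell$ be the logistic loss with logit $zX$. Condition 1 is immediate. The third moment is $\mathbb E[X^3p(1-p)(2p-1)]$, which is positive for every $z^*>0$. For either label, $\ell'$ has only nondegenerate critical points as a function of $X$, so van der Corput's lemma gives condition 3 with $a=1/2$.

**Theorem 3.2 (common momentum).** *Under Assumption 3.1, let $\beta_1=\beta_2\in[0,1)$. There are $C$ and $B_0$ such that, for all $B\ge B_0$ and all $a_1,a_2>0$,*
$$\limsup_{T\to\infty}R_T\le C/B^2 .$$

To state the result for SCALE, define
$$
\nu=\sqrt{\frac{1-\beta}{1+\beta}},\qquad V_\beta=1+\frac4\pi\sum_{k\ge1}\arcsin\beta^k,\qquad 
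C_*=\frac{1-\Lambda_\beta}{48}\times\begin{cases}\nu V_\beta,&\gamma>0,\\ 1/\nu,&\gamma<0.\end{cases}
$$

**Theorem 3.3 (last-layer momentum).** *Under Assumption 3.1, let $\beta_1=0$, $\beta_2=\beta\in(0,1)$ and $0<\delta<1/4$.*

*(a) As $B\to\infty$, uniformly for $B^{-1+\delta}\le\lambda\le B^{-\delta}$, both $\liminf_TR_T$ and $\limsup_TR_T$ equal*
$$(1+o(1))\,C_*\,\sigma|\gamma|\,\frac\lambda B .$$

*(b) For all large $B$ and $B^{-\delta}\le\lambda\le B$,*
$$\liminf_{T\to\infty}R_T\ge B^{-1-3\delta}.$$

**Remark 3.4.** Part (b) covers every fixed choice of $a_1,a_2$. Part (a) says that, within its range, the loss is proportional to $\eta_1\eta_2T$. Doubling the length of training at the same step sizes thus doubles the average excess loss.

In the logistic example the proof shows that $\theta_1$ becomes much larger than $\theta_2$. The last layer then has the larger gradient variance, so selecting the layer by variance would confirm the harmful choice.

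**Proof Sketch for Theorem 3.3.** Let $\varepsilon=B^{-1/2}$, and measure the output error $x$ and its change per step $D$ in units of the batch noise. The disagreement between the two medians biases a linear combination of $s_1$ and $s_2$ by order $\varepsilon$. One weight therefore grows, and $D$ grows like $\lambda t/T$. The mean of $x^2$ is proportional to $D$.

The difficulty is to follow a bias of order $\varepsilon$ while $D$ is nearly of order one. Ordinary averaging has errors that are fixed powers of $D$, and these would swamp the bias. For Gaussian noise, however, all the error terms are odd under reflection. We build a test function that cancels them to any prescribed order. Every remaining error contains a factor $\varepsilon$ and a second small factor. Appendix B gives the details.

## 4 Conclusion

The benefits of momentum in different layers do not add up under normalized updates. No general guarantee can place the loss of SCALE within a constant factor of the loss without momentum, or of the loss with momentum everywhere.

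Our results are limited to width one, fixed momentum, constant steps and no weight decay. The network theorems take $T\to\infty$ first. They do not cover steps of size $o(T^{-1/2})$, and for $\lambda>B^{-\delta}$ they give only a lower bound for SCALE. They do not contradict the experiments of Glentis et al., and we leave open how large the effect is in language models.

## References

- X. Chen, T. Chen, H. Sun, Z. S. Wu, M. Hong. Distributed training with heterogeneous data: bridging median- and mean-based algorithms. NeurIPS, 2020.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
- T. Do, S. Dereich, A. Jentzen. On MUON optimization: from non-convergence to an error analysis with Polar Express and the Newton–Schulz polynomial from implementations. arXiv:2608.04607, 2026.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
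- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
- A. Glentis, J. Li, A. Han, M. Hong. Memory-efficient LLM pretraining via minimalist optimizer design. arXiv:2506.16659, 2025.
- K. Huang, S. Pu, K. H. Johansson. Muon attains $O(\varepsilon^{-3})$ iteration complexity under shuffling. arXiv:2611.18124, 2026.
- S. Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535, 2026.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
- D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.
- H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.
- T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, R. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
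- A. Riabinin, E. Shulgin, K. Gruntkowska, P. Richtárik. Gluon: making Muon & Scion great again! arXiv:2505.13416, 2025.
- S. Singh, A. Mishra, S. Raut. Same loss, same noise, opposite schedules. arXiv:2607.12360, 2026.

## A Proofs for Section 2

In both appendices, $\mathcal F_t$ is generated by the batches drawn before step $t$.

**Proof of Theorem 2.1.**

*The noise.* Let $\xi$ be the mean of $N$ independent copies of $E-1+Z$, where $E$ is standard exponential and $Z$ is an independent standard normal. Let $\bar\xi_i$ be independent batch means, and put $\zeta_\beta=\sum_{i\ge0}(1-\beta)\beta^i\bar\xi_i$. This variable has a bounded, positive density and hence a unique median $b_\beta$.

We use the one-term Edgeworth expansion (Feller, 1971, XVI.4). It implies that the mean of $k$ i.i.d. centered nonlattice variables, with variance $\mu_2$ and third moment $\mu_3$, has median $-\mu_3/(6\mu_2k)+o(1/k)$. Since $\zeta_\beta$ is the mean of $NB$ i.i.d. exponential averages,
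$$b_\beta=-\frac{\Lambda_\beta}{6NB}+o(1/N).$$
Fix $N$ so large that $b_{\beta_1}\ne b_{\beta_2}$ and $\operatorname{Var}\xi\le\tau$. A median lies within one standard deviation of the mean, so $b_\beta^2\le\tau$ for every $\beta$.

*The loss.* Let $h(u)=\sqrt{1+u^2}-1$ and $w=|b_{\beta_1}-b_{\beta_2}|/4$. Set
$$F(\theta)=h(\theta_1+\theta_2)+w\,h(\theta_1-\theta_2),$$
with sample loss $F(\theta)-\xi(\theta_1+\theta_2)$.

*A descent identity.* Consider a run with any pair of momentum parameters. Let $\zeta_l$ and $b_l$ be the averaged noise and its median for layer $l$. Define
$$\psi_l(u)=\mathbb E\operatorname{sign}(u-\zeta_l),\qquad \tilde F=F-b_1\theta_1-b_2\theta_2,\qquad \Psi=\sum_l(\partial_lF-b_l)\,\psi_l(\partial_lF).$$
Each $\psi_l$ is strictly increasing and vanishes at $b_l$. Thus $\Psi\ge0$, and $\Psi$ is bounded away from zero wherever $\nabla\tilde F$ is.

Put $n=\lceil\eta^{-1/2}\rceil=o(T)$. Because $\nabla F$ is bounded and Lipschitz, for $t\ge n$ we have
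$$m_l^t=\partial_lF(\theta^{t-n})-\sum_{i\le n}(1-\beta_l)\beta_l^i\bar\xi_{t-i}+o_{L^1}(1).$$
The sum is independent of $\mathcal F_{t-n}$, has a uniformly bounded density, and converges in law to $\zeta_l$. Dropping the error therefore changes $s_l^t$ with probability $o(1)$.

It follows that $\langle\nabla\tilde F(\theta^t),s^t\rangle-\Psi(\theta^t)$ is, up to $o_{L^1}(1)$, a bounded $\mathcal F_{t+1}$-measurable variable with mean zero given $\mathcal F_{t-n}$. Such variables are uncorrelated at lags greater than $n$. Taylor's formula now gives, uniformly in $t\le T$,
$$\tilde F(\theta^t)=\tilde F(\theta^0)-\eta\sum_{j<t}\Psi(\theta^j)+o_{L^1}(\eta T). \tag{2}$$

*Part (a).* We have
$$|\partial_1\tilde F-\partial_2\tilde F|=|2w\,h'(\theta_1-\theta_2)-(b_1-b_2)|\ge2w,$$
so $\Psi\ge c>0$ everywhere. Since $F\ge0$, (2) forces $\|\theta^t\|_1\ge c\eta t-o_{L^1}(\eta T)$. Both claims follow from $F\ge w\|\theta\|_1-2$.

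*Part (b).* Here $b_1=b_2=b$ with $|b|<1$, so $\tilde F$ is bounded below. By (2), the time average of $\mathbb E\Psi(\theta^t)$ tends to zero. At a uniformly random time, therefore, $h'(\theta_1+\theta_2)\to b$ and $h'(\theta_1-\theta_2)\to0$ in probability. Hence $R_T\to(1-b^2)^{-1/2}-1\le b^2\le\tau$. ∎

## B Proofs for Section 3

Update (1) is invariant under positive scaling of the loss, and under rescaling a weight together with its step size. We may thus assume
$$\sigma=f''(z^*)=1,\qquad\eta_1=\eta_2=\eta=\sqrt{\lambda/T}.$$
This multiplies $\lambda$ by $f''(z^*)/\sigma$ and the loss by $f''(z^*)/\sigma^2$, which accounts for the factor $\sigma$ in Theorem 3.3(a). Constant factors in the ranges of $\lambda$ and in the cap do not affect the proofs.

We write
$$\varepsilon=B^{-1/2},\quad n=\lceil\log^2B\rceil,\quad K=\lceil\log^2T\rceil,\quad z_t=\theta_1^t\theta_2^t,\quad S_t=|\theta_1^t|+|\theta_2^t|.$$
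The layer gradients are $g_l^t=\theta_{3-l}^tg^t$, where $g^t=f'(z_t)+N_t(z_t)$ and $N_t(z)$ is the centered noise of batch $t$. Consequently
$$\frac{m_l^t}{\theta_{3-l}^t}=\sum_{i=0}^t(1-\beta_l)\beta_l^i\,\frac{\theta_{3-l}^{t-i}}{\theta_{3-l}^t}\,g^{t-i}. \tag{3}$$

Fix $0<b_0\le z^*/4$ so small that on $U=[z^*-2b_0,z^*+2b_0]$ condition 3 holds, $f''\ge1/2$, and $\operatorname{Var}\ell'\ge1/2$.

Below, $B$ is large. The constants $c,C$ do not depend on $B$, $T$ or $\lambda$. The symbols $o(1)$ and $O_T(\cdot)$ refer to $T\to\infty$ with everything else fixed, and $o_B(1)$ refers to $B\to\infty$. Note that $\eta S_t\le2\lambda+o(1)$ for all $t\le T$.

### B.1 The output stays near the optimum

**Lemma B.1.** *Fix $\beta_1,\beta_2\in[0,1)$ and $\delta',k_0>0$. Let $C_0\varepsilon\le\vartheta\le B^{-\delta'}$, where $C_0$ is a large constant.*

*(a) With probability $1-o(1)$, every $t\le T$ satisfies $\theta_1^t+\theta_2^t>0$ and $\min_l|\theta_l^t|\le K$, and every $t\in[T^{2/3},T]$ satisfies $|z_t-z^*|\le b_0+3K\eta S_t$.*

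*(b) Uniformly in $t\in[T^{2/3},T]$,*
$$\mathbb P\big(\eta S_t\le\vartheta^2,\ \ |z_t-z^*|>\varepsilon\vartheta+3\vartheta^{-3}\eta S_t\big)\le B^{-k_0}+o(1).$$

*Proof.* Put $c_0^2=\min(z_0,z^*/2)$, and work up to the first time at which $S_t<c_0$. Until then, $S_t$ changes by a factor $1+o(1)$ over $O(K)$ steps. With $\tilde s_l=s_l\operatorname{sign}\theta_{3-l}$,
$$z_{t+1}-z_t=-\eta S_tv_t+O(\eta^2),\qquad v_t=\frac{|\theta_2^t|\tilde s_1^t+|\theta_1^t|\tilde s_2^t}{S_t}.$$

Fix $b\in\{b_0,\varepsilon\vartheta\}$. Call a time $t\ge n$ before the stopping time *high* if $z_j>z^*+b$ for all $j\in[t-n,t]$. When $b=\varepsilon\vartheta$, require also that $\eta S_{t-n}\le2\vartheta^2$. Let $\hat v_t=v_t$ at high times and $\hat v_t=1$ otherwise. We claim that
$$\mathbb E[\hat v_t\mid\mathcal F_{t-n}]\ge c\vartheta. \tag{4}$$

Put $\bar z=z_{t-n}$. By Hoeffding's inequality, outside an event of conditional probability $1/B$, all $j\in[t-n,t]$ satisfy
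$$|N_j(z_j)|\le\varepsilon\log B,\qquad |N_j(z_j)-N_j(\bar z)|\le|z_j-\bar z|\,\varepsilon\log B .$$

*Case 1: $b=b_0$ or $\bar z\notin U$.* At a high time, $z_j\ge z^*+b_0$ throughout the window, so $g^j\ge b_0/4$. If $|\theta_{3-l}^t|\ge2n\eta$, the ratios in (3) are at least $1/2$ for $i\le n$, and at most $1+i$ in absolute value for all $i$. Then $\tilde s_l^t=1$. Otherwise $\tilde s_l^t$ has weight $o(1)$ in $v_t$. This gives (4).

*Case 2: $b=\varepsilon\vartheta$ and $\bar z\in U$.* At a high time, $|z_j-\bar z|\le3n\vartheta^2$ and $\eta/|\theta_l^t|\le\eta S_t/z_t\le C\vartheta^2$. The ratios in (3) are $1+O(i\vartheta^2)$. Since $n\vartheta\log B\to0$,
$$\frac{m_l^t}{\theta_{3-l}^t}\ge c\varepsilon\vartheta+\sum_{i\le n}(1-\beta_l)\beta_l^iN_{t-i}(\bar z).$$
Given $\mathcal F_{t-n}$, the sum consists of independent centered terms of size $O(1/B)$ and has standard deviation of order $\varepsilon$. By the Berry–Esseen theorem, the right side is positive with probability at least $1/2+c\vartheta-C\varepsilon$. The weights in $v_t$ are $\mathcal F_{t-n}$-measurable up to $o(1)$. This gives (4) if $C_0$ is large.

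Apply Azuma's inequality on each residue class modulo $n+1$, and argue symmetrically below $z^*$. For $Cn/\vartheta\le k\le K$, the following holds except with probability $2(n+1)e^{-c\vartheta^2k/n}$:

$(\ast)$ If $z$ stays on one side of the band $[z^*-b,z^*+b]$ during $[t-k,t]$, with $\eta S\le2\vartheta^2$ throughout when $b=\varepsilon\vartheta$, then it moves toward $z^*$ by at least $c\vartheta k\eta S_t$.

With probability $1-o(1)$, $(\ast)$ holds for all windows of length $K$. Assume that it does.

An *excursion* is a maximal interval spent on one side of the band. Unless it starts at time $0$, it starts within $2\eta S$ of the band. Take $b=b_0$. By $(\ast)$, such an excursion lasts at most $K$ steps. An excursion starting at time $0$ makes progress in each block of $K$ steps, so it ends after $O_T(\sqrt T)$ steps. This gives the last claim of (a). It also gives
$$c_0^2-3K\eta S_t\le z_t\le\max(z_0,2z^*)+3K\eta S_t$$
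up to and including the stopping time.

Since $z_t\le S_t^2/4$, the lower bound shows that the stopping time never occurs. It also prevents $\theta_1+\theta_2$ from crossing zero, where we would have $z_t=-S_t^2/4+O(\eta^2)$. Finally, $\min_l|\theta_l^t|^2\le|z_t|=O_T(K)$. This proves (a).

For (b), take $b=\varepsilon\vartheta$. If $\eta S_t\le\vartheta^2$, then $\eta S\le2\vartheta^2$ during the preceding $T^{2/3}$ steps. An excursion covering all of them would move $z$ by order $T^{1/6}$, contradicting $|z|=O_T(K)$. Any excursion containing $t$ therefore started within $2\eta S$ of the band, at a time $t-k$ with $k<K$.

If $k\ge\vartheta^{-3}$, then $(\ast)$ fails for that window. The total probability of this is at most $\sum_{k\ge\vartheta^{-3}}2(n+1)e^{-c\vartheta^2k/n}\le B^{-k_0}$. If $k<\vartheta^{-3}$, then $|z_t-z^*|\le\varepsilon\vartheta+3\vartheta^{-3}\eta S_t$. ∎

**Proof of Theorem 3.2.** Let $Q_t=|\theta_1^t-\theta_2^t|$ and $t_0=\lceil T^{2/3}\rceil$, so that $Q_{t_0}=O_T(T^{1/6})$. Let $t_1$ be the first $t\ge t_0$ at which $Q_t\ge T^{1/4}$, or $z_t\notin U$, or $\theta_1^t+\theta_2^t\le0$.

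For $t_0\le t<t_1$, both weights are positive and $\eta/\theta_l^t\le C\eta(1+Q_t)$. The two quantities in (3) share the term $(1-\beta)g^t$. Their remaining parts are $\mathcal F_t$-measurable and differ by at most $C\eta(1+Q_t)$.

By condition 3 and Fourier inversion, $g^t$ has a conditional density bounded in terms of $B$. Hence
$$\mathbb P(s_1^t\ne s_2^t\mid\mathcal F_t)\le C_B\eta(1+Q_t).$$
The quantity $Q_t$ changes only on this event, and by at most $2\eta$. Therefore
$$\mathbb E[1+Q_{T\wedge t_1}]\le e^{2C_B\lambda}\,\mathbb E[1+Q_{t_0}]=O_T(T^{1/6}).$$

The first stopping condition thus occurs with probability $o(1)$. While $Q_t<T^{1/4}$, Lemma B.1(a) gives $K\eta S_t=o(1)$ and excludes the other two. So with probability $1-o(1)$ we have $\eta S_t=o(1)$ on $[t_0,T]$.

Lemma B.1(b) with $\vartheta=C_0\varepsilon$ now gives $|z_t-z^*|\le C_0/B+o(1)$, except with probability $B^{-2}+o(1)$. Since $f''$ is bounded, the theorem follows. ∎

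### B.2 A Gaussian model and its correctors

From now on $\beta_1=0$ and $\beta_2=\beta>0$. Let $\varphi$ be the standard normal density and $\mathrm{He}_j$ the Hermite polynomials.

**Lemma B.2.** *Let $z=z^*+\varepsilon x$ with $|x|\le1$. The rescaled batch gradient $r=g/\varepsilon$ has a density $p_x$, and for each $k$,*
$$\int(1+|r|)^k\Big|p_x(r)-\varphi(r-x)-\frac{\varepsilon\gamma}6\mathrm{He}_3(r)\varphi(r)\Big|\,dr\le C_k\,\varepsilon\,(|x|+\sqrt\varepsilon).$$

*Proof.* The local Edgeworth theorem (Feller, 1971, XVI.2) applies to i.i.d. summands with a fourth moment and an integrable power of the characteristic function. It gives the standardized sum the density $\varphi\cdot(1+\varepsilon\gamma(z)\mathrm{He}_3/6)+O(\varepsilon^2)$, uniformly on $\mathbb R$, where $\gamma(z)$ is the skewness.

Its Fourier proof is uniform in $z\in U$. Indeed, the summands are bounded and the variance is bounded below. Condition 3 and compactness bound the characteristic functions, uniformly, away from one outside any neighborhood of zero and by a power at infinity.

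Use the expansion for $|r|\le\log B$ and Hoeffding's inequality beyond. The mean of $r$ is $x+O(\varepsilon x^2)$, its variance is $1+O(\varepsilon|x|)$, and $\gamma(z)=\gamma+O(\varepsilon|x|)$. Substituting these gives the bound. ∎

**The model.** Fix $\alpha\in[0,1]$ and $D\in(0,1]$. From a state $(x,m)$, draw $r\sim N(x,1)$ and set
$$m'=\beta m+(1-\beta)r,\quad s_1=\operatorname{sign}r,\quad s_2=\operatorname{sign}m',\quad x'=x-D\big(\alpha s_1+(1-\alpha)s_2\big).$$
Write $E_x$ for the expectation over $r$, and $\mathcal LH=E_x[H(x',m')-H(x,m)]$.

Let $\mathcal H$ be the algebra of locally Lipschitz functions $h(m)$ such that $h$ and $h'$ grow at most polynomially. Applying $E_0$ to a polynomial in $r,s_1,s_2$ and finitely many terms $h(m),h(m')$ gives an element of $\mathcal H$, because $r$ has a Gaussian density.

Let $Ph=E_0h(m')$. Its invariant law is $\mu=N(0,\nu^2)$. The recursion contracts by the factor $\beta$, so
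$$Gh=\sum_{k\ge0}(P^kh-\mu h)$$
belongs to $\mathcal H$. It has the parity of $h$ and satisfies $(P-I)Gh=\mu h-h$.

Define
$$\chi=G(E_0s_2),\qquad e_1=s_1,\qquad e_2=s_2+\chi(m')-\chi(m),\qquad e=\alpha e_1+(1-\alpha)e_2 .$$
Then $\chi$ is odd and $E_0e_l=0$ for every $m$.

Consider the stationary chain with $x=0$. For $j\ge1$, the number $\mu E_0[e_2\mathrm{He}_j(r)]$ is the sum over $k\ge0$ of the covariances between $\mathrm{He}_j(r)$ and the sign $s_2$ observed $k$ steps later. The Gaussian variable inside that sign has correlation $(1-\beta)\beta^k/\nu$ with $r$. At correlation $c$, the covariance is $c\sqrt{2/\pi}$ for $j=1$ and $-c^3\sqrt{2/\pi}$ for $j=3$. With $\kappa_1=\sqrt{2/\pi}$ and $\kappa_2=\kappa_1/\nu$, we obtain
$$\mu E_0[e_lr]=\kappa_l,\qquad \mu E_0[e_1\mathrm{He}_3]=-\kappa_1,\qquad\mu E_0[e_2\mathrm{He}_3]=-\kappa_2\Lambda_\beta. \tag{5}$$

Put $\kappa(\alpha)=\alpha\kappa_1+(1-\alpha)\kappa_2$ and $V(\alpha)=\mu E_0e^2$. Then $V(1)=1$. The value $V(0)$ is the asymptotic variance of the sequence $s_2$, which equals $V_\beta$ by the arcsine formula for Gaussian signs.

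**Correctors.** Put $\rho=|x|+\sqrt D$ and $y=x-D(1-\alpha)\chi(m)$, so that $y'-y=-De$.

A *monomial* is a term $x^jD^ic(\alpha)h(m)$ with $i,j\ge0$, $c$ smooth on $[0,1]$ and $h\in\mathcal H$. Its *weight* is $j+2i$. It is *odd* if it changes sign under $(x,m)\mapsto(-x,-m)$.

A *corrector* is a finite sum of monomials of weight at least $1$ and of terms $c(\alpha)y^jD^{i-1}$ with $j\ge1$, $i\ge0$ and $j+2i\ge2$. The symbol $O_m$ allows a factor $C(1+|m|)^C$.

**Lemma B.3.** *Let $\tilde W=e_1/\kappa_1-e_2/\kappa_2$. For every $J$ there are correctors $H_1,H_2$ such that, for $\rho\le1$,*
$$E_x\tilde W+\mathcal LH_1=O_m(\rho^J),\qquad \mathcal LH_2=-2\kappa(\alpha)x^2+V(\alpha)D+O_m(\rho^3).$$

*Proof.* Expand $\varphi(r-x)$ as $\varphi(r)\sum_{a<J}x^a\mathrm{He}_a(r)/a!$ plus a remainder whose absolute moments are $O(|x|^J)$. For any corrector $H$, this writes $\mathcal LH$ as a finite sum of monomials plus $O_m(\rho^J)$. Factors $D^{-1}$ cancel because $y'-y=-De$. If $H$ is odd, so are these monomials, since the step commutes with reflection of $(x,m,r)$.

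Up to terms of weight greater than $j+2i$,
$$\mathcal L(x^jD^ic\,h)=x^jD^ic\,(Ph-h), \tag{6}$$
$$\mathcal L(c\,y^jD^{i-1})=c\Big(-j\,x^jD^iE_0[er]+\tbinom j2x^{j-2}D^{i+1}E_0[e^2]\Big). \tag{7}$$
For (7), expand $(y-De)^j$ and use $E_xe=xE_0[er]+O_m(x^2)$. A term containing $e^a$ with $a\ge3$ has weight at least $j+2i+a-2$.

These identities allow two operations. Each adds $\mathcal L$ of a corrector and creates side terms only of higher weight.

1. By (6) applied to $Gh$, we can replace a coefficient $h(m)$ by $\mu h$.
2. By (7), the first operation and $\kappa(\alpha)>0$, we can replace $c(\alpha)x^jD^i$ by a term $\tilde c(\alpha)x^{j-2}D^{i+1}$, provided $j\ge1$ and $j+2i\ge2$. When $j=1$, the term is simply removed.

The expansion of $E_x\tilde W$ is odd and has no term of weight zero. Its term of weight one is $xE_0[\tilde Wr]$. By (5) its coefficient has $\mu$-mean zero, so the first operation removes it.

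Now suppose that all remaining monomials are odd and have weight at least $k\ge2$. Apply the first operation to those of weight $k$. The ones with even $j$ have odd coefficients and disappear. For odd $j$, repeat the second operation until $j=1$ and the term disappears. Only odd correctors have been added, so what remains is odd and has weight at least $k+1$. Induction up to $J$ gives $H_1$.

For $H_2$, apply (7) to $y^2/D$ and then use the first operation on the two leading terms. ∎

### B.3 Transfer to the algorithm

For the actual run, put
$$x_t=\frac{z_t-z^*}\varepsilon,\quad D_t=\frac{\eta S_t}\varepsilon,\quad q_t=\frac\eta\varepsilon\Big(\frac{\theta_1^t}{\kappa_1}-\frac{\theta_2^t}{\kappa_2}\Big),\quad W_t=\frac{s_1^t}{\kappa_1}-\frac{s_2^t}{\kappa_2}.$$
Then
$$q_{t+1}-q_t=-\frac{\lambda}{\varepsilon T}W_t. \tag{8}$$
When both weights are positive, also put $\alpha_t=\theta_2^t/S_t$ and $m_t=m_2^{t-1}/(\varepsilon\theta_1^t)$. Let $\Delta$ denote the increment over one actual step, and set $\Gamma=\gamma(1-\Lambda_\beta)/6\neq0$.

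**Proposition B.4.** *Let $H_0=H_1-\chi/\kappa_2+(\varepsilon\gamma/6)\,Gw$, where $w=E_0[\tilde W\mathrm{He}_3]$. At a time with positive weights and $\rho\le1$,*
$$\mathbb E[W_t+\Delta H_0\mid\mathcal F_t]=-\varepsilon\Gamma+O_m(\varepsilon\rho+\varepsilon^{3/2}+\rho^J),$$
$$\mathbb E[\Delta H_2\mid\mathcal F_t]=-2\kappa(\alpha)x^2+V(\alpha)D+O_m(\varepsilon\rho+\rho^3).$$

*Proof.* We have $\eta/\theta_l\le\eta S/z=O(\varepsilon D)$, and hence $\eta^2=O(\varepsilon^2D^2)$. Compare the actual step with the model step for the same value $r=g^t/\varepsilon$. The signs agree. The resulting states differ by $O(\varepsilon D^2)$ in $x$ and $D$, by $O(\varepsilon D)$ in $\alpha$, and by $O(\varepsilon D|m'|)$ in $m$.

Up to polynomial factors in $m$ and $r$, these differences change a corrector by $O(\varepsilon\rho^2)$. For a term $c\,y^j/D$, which has $j\ge2$, the change is $O(\varepsilon D+\varepsilon|y|^j)$. For every other term it is $O(\varepsilon D)$.

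Up to the same factors, the model increment of a corrector is $O(\rho)$. By Lemma B.2, changing the law of $r$ changes its expectation by $O_m(\varepsilon\rho)$. Thus every corrector satisfies
$$\mathbb E[\Delta H\mid\mathcal F_t]=\mathcal LH+O_m(\varepsilon\rho).$$
Together with Lemma B.3, this proves the second formula.

Lemma B.2 also gives
$$\mathbb E[W_t-\Delta\chi/\kappa_2\mid\mathcal F_t]=E_x\tilde W+\frac{\varepsilon\gamma}6w(m)+O_m(\varepsilon\rho+\varepsilon^{3/2}),$$
$$\mathbb E[\Delta Gw\mid\mathcal F_t]=\mu w-w(m)+O_m(\rho+\varepsilon).$$
By (5), $\mu w=\Lambda_\beta-1$. Combining these estimates with Lemma B.3 proves the first formula. ∎

**Proof of Theorem 3.3.** Let $\vartheta=B^{-\delta/8}$, and fix $J$ with $\vartheta^{J-1}\le\varepsilon$. Call a time $t$ *calm* if $D_t\le\vartheta^4$ and $\theta_1^t+\theta_2^t>0$. Call it *good* if, in addition, $|x_t|\le4\vartheta$ and $|m_t|\le\log^2B$. At good times the weights are positive, $\rho\le5\vartheta$, and $O_m$ costs only a power of $\log B$.

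*Step 1: almost all calm times are good.* Lemma B.1(b) controls the condition on $x_t$. Given that condition, (3) shows that $|m_t|\le C\log B$ whenever the last $n$ batch noises are at most $\varepsilon\log B$ in absolute value. Hoeffding's and Markov's inequalities then give the following for each fixed $k$. With probability at least $1-B^{-3}-o(1)$, at most $B^{-k}T$ times are calm but not good.

*Step 2: summing the drifts.* Multiply $H_0$ and $H_2$ by a Lipschitz cutoff in $x$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. This does not change their increments at good times.

At a calm time with $|x_t|>2$, the increments are now zero. At other calm times, $|m_t|$ and $|r|$ are $O(1/\varepsilon)$ and $|\Delta x|=O(D)$. The change in the cutoff therefore compensates for the factor $1/D$ in the correctors. So the increments at all calm times are at most $B^{C_1}$, where $C_1$ depends on neither $T$ nor $k$.

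The cut-off functions themselves are $O_T(\sqrt T)$ at these times and their successors, since $D\ge c\eta/\varepsilon$ on their support. By Doob's inequality, the martingale parts of all partial sums over calm times are $o(T)$ with probability $1-o(1)$.

Choose $k$ large. We obtain an event $\mathcal E$ of probability at least $1-B^{-3}-o(1)$ on which Lemma B.1(a) and Step 1 hold, and on which every interval $I=[u,t)$ of calm times satisfies
$$q_t-q_u=(1+o_B(1))\,\Gamma\lambda\,\frac{t-u}T+O(B^{-10}), \tag{9}$$
$$\Big|\sum_{j\in I\text{ good}}\big(2\kappa(\alpha_j)x_j^2-V(\alpha_j)D_j\big)\Big|\le o_B(1)\sum_{j\in I\text{ good}}(x_j^2+D_j)+B^{-1+\delta/2}T. \tag{10}$$
These follow from Proposition B.4, together with (8) and the inequality $\varepsilon\rho\le\vartheta\rho^2+\varepsilon^2/\vartheta$.

On $\mathcal E$, the smaller weight is at most $K$ in absolute value and the larger one is positive. Hence
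$$D_t=\kappa_1\max(q_t,0)+\kappa_2\max(-q_t,0)+o(1). \tag{11}$$

*Step 3: part (a).* Work on $\mathcal E$. We have $q_0=o(1)$. By (9) and (11), $D_t\le C\lambda$ up to and including the first time that is not calm. Since $C\lambda<\vartheta^4$, every time is calm.

For $t\ge T/B$, (9) shows that $q_t$ has the sign of $\gamma$ and is bounded away from zero as $T\to\infty$. At good times in this range, $\alpha_t=o(1)$ if $\gamma>0$, and $\alpha_t=1-o(1)$ if $\gamma<0$. By (10), earlier good times contribute $o_B(1)\lambda T$ to $\sum x_t^2$.

The average of $|q_t|$ is $(1+o_B(1))|\Gamma|\lambda/2$. So (10) and (11) give
$$\frac1T\sum_{t\text{ good}}x_t^2=(1+o_B(1))\,\frac{|\Gamma|\lambda}4\times\begin{cases}V_\beta\,\kappa_1/\kappa_2,&\gamma>0,\\ \kappa_2/\kappa_1,&\gamma<0.\end{cases}$$
The excess loss at a good time is $(1+o_B(1))x_t^2/(2B)$. The other times and the complement of $\mathcal E$ contribute $O(B^{-3})+o(1)$ to $R_T$. Since $\kappa_1/\kappa_2=\nu$, this proves (a).

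*Step 4: part (b).* Let $d=cB^{-\delta}$, with $c$ so small that $8d\le|\Gamma|\lambda$. On $\mathcal E$, (11) shows that all times with $|q_t|\le3d$ are calm. The increments of $q_t$ are $o(1)$.

By (9), $\operatorname{sign}(\Gamma)\,q_t$ reaches $2d$ before time $T/2$. It cannot later fall to $d$, because that would require a decrease of $d-o(1)$ over an interval of calm times. Hence $D_t\ge\kappa_1d-o(1)$ for all $t\ge T/2$.

Fix such a $t$. If $z_t\notin U$, the excess loss is at least a constant. Otherwise $g^t$ has a density, so the smaller weight almost surely moves by exactly $\eta$. Then
$$|z_{t+1}-z_t|\ge\eta\max_l|\theta_l^t|-\eta K-\eta^2=\varepsilon D_t-o(1).$$
One of $z_t,z_{t+1}$ is therefore at distance at least $c\varepsilon B^{-\delta}$ from $z^*$.

Thus, on $\mathcal E$, one of every two consecutive iterates in the second half of the run has excess loss at least $cB^{-1-2\delta}$. Averaging over time gives $\liminf_TR_T\ge c'B^{-1-2\delta}\ge B^{-1-3\delta}$ for large $B$. ∎
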